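# Sparse Linear Mediation for Panel Data with Feedback: Minimax Rates and an Exact Threshold in the Panel Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Xiao (2026) obtain root-$N$ estimators of natural direct and indirect effects in fixed-effects panels with a fixed number of sequentially exogenous mediators, and leave a growing number open. We determine how far their result extends in a linear model with $q$ mediators, at most $s$ of which affect the outcome. We assume contemporaneous effects, known covariate functions, unrestricted unit effects, nondegenerate sub-Gaussian innovations, a uniformly well-conditioned moment Jacobian, and a fixed number $T\ge4$ of periods. Let $\kappa$ bound the condition number of the temporal covariance of every linear combination of treatment and mediator innovations. For large $q$ and $2\le s\le q^\nu$ with $\nu<1/2$, the minimax rate for both effects is $\min\{1,n^{-1/2}+s\log q/n\}$, where

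$$
n=N\quad\text{if }\kappa<\cot^2\frac{\pi}{2T},\qquad n=\frac{N^2}{N+q}\quad\text{if }\kappa>\cot^2\frac{\pi}{2T}.
$$

For fixed $s$, one additional period can therefore relax the condition for uniform consistency from $q\log q=o(N^2)$ to $\log q=o(N)$. The total effect has rate $N^{-1/2}$ in both regimes. The rates are attained in polynomial time without sparsity of the first stage or of the debiasing loading.

## 1 Introduction

An intervention often has many more candidate channels than there are units on which to study it. A regional policy may act through wages in thousands of occupations, and a therapy through the expression of thousands of genes. In a cross-section, sparsity makes such problems tractable (Zhou et al., 2020; Guo et al., 2021; Wei et al., 2025). The benchmark is the rate $N^{-1/2}+s\log q/N$ for one coefficient of a sparse regression (Javanmard and Montanari, 2014; Cai and Guo, 2017), in which the number of candidates enters only through its logarithm.

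Panel data add protection against time-invariant confounding. When mediators respond to earlier outcome shocks, however, removing the unit effects makes every mediator endogenous, and lagged variables must serve as instruments (Arellano and Bond, 1991; Bonhomme, 2025). Wu and Xiao (2026) develop mediation analysis on this basis for a fixed number of mediators. Their Appendix A.2 discusses growing dimension and suggests regularized moment estimation followed by debiasing. They expect this to need a debiasing loading of low complexity, and they leave the theory open.

Two other literatures bear on the question. Methods for many endogenous regressors obtain root-$N$ inference under sparsity or related restrictions on the first stage or the loading (Gold et al., 2020; Belloni et al., 2022), and Chernozhukov et al. (2024) select among lagged instruments in dynamic panels. The literature on many weak instruments allows a dense first stage but has finitely many endogenous regressors (Chao and Swanson, 2005). The closest lower bound is that of Mikusheva and Sun (2022), who show that consistent testing requires the concentration parameter to dominate the square root of the number of instruments.

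Combining a sparse outcome equation with an unrestricted first stage raises two difficulties. First, a well-conditioned Jacobian guarantees that strong instruments exist, but not that they can be found. Second, the method of Javanmard and Montanari (2014) for dense loadings conditions on the regressors, which endogeneity does not permit.

This paper has three main results, all for the linear model of Section 2. First, we find the degree of persistence below which a mediator's own lags are guaranteed to suffice. When $\kappa<\cot^2(\pi/2T)$, one explicit weighting of the lagged moments is relevant in all directions at once, and the cross-sectional rate is attainable.

Second, we show that this threshold is exact for $T\ge4$. Above it, for large $q$ and $2\le s\le q^\nu$, no estimator improves on the cross-sectional rate with $N$ replaced by $N^2/(N+q)$. The first term of this bound reflects the many-weak-instrument phenomenon. To our knowledge, the threshold, the sparsity term and the matching upper bound are new.

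Third, we give a debiasing method for endogenous regressors that requires no structure on the loading. It builds the loading sequentially, using the approachability principle of Blackwell (1956), and attains the optimal rate on both sides of the threshold.

Section 2 sets out the model, Section 3 the estimator, and Section 4 the minimax theory. Section 5 concludes. The appendices contain auxiliary results and all proofs.

## 2 Problem setup

### 2.1 Notation and framework

We observe a treatment $D_{it}\in\mathbb R$, mediators $M_{it}\in\mathbb R^q$ and an outcome $Y_{it}\in\mathbb R$ for units $i\le N$ and periods $t\le T$. Throughout, $N\ge8$, $q\ge3$, $s\ge1$, and $T\ge3$ is fixed. A bar over a time-indexed variable denotes its history, and $\Delta$ denotes a first difference. Sums over $p<t$ run over $2\le p<t\le T$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. The coordinate vectors of the treatment, the first mediator and the outcome are $e_D$, $e_1$ and $e_Y$. Constants $c,C>0$ never depend on $N$, $q$ or $s$.

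### 2.2 Mediation model and causal estimands

We use the vector-mediator model of Wu and Xiao (2026) with linear contemporaneous dictionaries:

$$
\begin{aligned}
D_{it}&=\alpha_i^D+\lambda_t^D+\varepsilon_{it}^D,\\
M_{it}(d)&=\gamma d+\alpha_i^M+\lambda_t^M+\varepsilon_{it}^M,\\
Y_{it}(d,m)&=\delta d+b'm+\alpha_i^Y+\lambda_t^Y+\varepsilon_{it}^Y.
\end{aligned}\tag{1}
$$

The observed variables are $M_{it}=M_{it}(D_{it})$ and $Y_{it}=Y_{it}(D_{it},M_{it})$. The covariate functions are taken as known and have been subtracted. Our lower bounds thus also apply when these functions are unknown, whereas our upper bounds do not cover their estimation.

For a unit change in the treatment, the natural direct, natural indirect and total effects are

$$
\mathrm{NDE}=\delta,\qquad \mathrm{NIE}=b'\gamma,\qquad \mathrm{TE}=\delta+b'\gamma .
$$

### 2.3 Identification and persistence

Let $\xi_{it}=(\varepsilon_{it}^D,\varepsilon_{it}^{M\prime})'$, and let $\varepsilon_i$ stack $(\xi_{it},\varepsilon^Y_{it})$ over all periods.

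**Assumption 1 (Sequential exogeneity).** The pairs $(\alpha_i,\varepsilon_i)$ are i.i.d., the period effects are constants, and

$$
\mathrm E(\varepsilon^Y_{it}\mid \overline D_{it},\overline M_{it},\alpha_i^Y)=0,\qquad
\mathrm E(\varepsilon^M_{it}\mid \overline D_{it},\alpha_i^M)=0,\qquad
\mathrm E(\varepsilon^D_{it}\mid\alpha_i^D)=0 .
$$

No bound is placed on the unit effects.

**Assumption 2 (Sparsity and scale).** The vector $b$ has at most $s$ nonzero entries, and $|\delta|,\|b\|,\|\gamma\|\le\Lambda$. For all $u$, $\|u'\varepsilon_i\|_{\psi_2}\le\Lambda\|u\|$. The covariance matrix of the stacked vector $(\xi_{it})_{t\le T}$ has smallest eigenvalue at least $1/\Lambda$.

**Assumption 3 (Uniform rank condition).** For every $v\in\mathbb R^{q+1}$,

$$
\sum_{p<t}\|\mathrm E(\Delta\xi_{ip}\Delta\xi_{it}')v\|^2\ge\mu^2\|v\|^2,\qquad
\sum_{p<t}\{\mathrm E(\Delta\varepsilon^D_{ip}\Delta\varepsilon^D_{it})\}^2\ge\mu^2 .
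$$

This is the rank condition of Wu and Xiao (2026), imposed uniformly in $q$.

**Assumption 4 (Persistence).** For every $v\ne0$, the covariance matrix of $(v'\xi_{i1},\dots,v'\xi_{iT})$ has condition number at most $\kappa$.

Innovations that are i.i.d. over time have $\kappa=1$. The critical value will be

$$
\kappa_T=\cot^2\frac{\pi}{2T}.
$$

For example, $\kappa_4\approx5.8$, $\kappa_5\approx9.5$ and $\kappa_{10}\approx39.9$.

Let $\mathcal P$ be the class of models satisfying (1) and Assumptions 1–4. The minimax error of an effect $\vartheta$ is

$$
\mathcal R(\vartheta)=\inf\Big\{x:\ \text{some estimator has }\sup_{P\in\mathcal P}P(|\widehat\vartheta-\vartheta|>x)\le1/4\Big\}.
$$

We also write

$$
r(n)=\min\Big\{1,\ \frac1{\sqrt n}+\frac{s\log q}{n}\Big\},\qquad N_q=\frac{N^2}{N+q}.
$$

## 3 Estimation

### 3.1 Estimation algorithm for the direct effect

We remove both sets of fixed effects by differencing over time and within disjoint pairs of units. With $X_{it}=(D_{it},M_{it}')'$, define

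$$
x_{it}=\frac{\Delta X_{2i-1,t}-\Delta X_{2i,t}}{\sqrt2},\qquad
y_{it}=\frac{\Delta Y_{2i-1,t}-\Delta Y_{2i,t}}{\sqrt2}.
$$

Let $G_i$ stack the matrices $x_{ip}x_{it}'$ vertically over $p<t$, let $g_i$ stack the vectors $x_{ip}y_{it}$, and put $G=\mathrm EG_i$. For $\beta=(\delta,b')'$, Assumption 1 gives

$$
\mathrm E(g_i-G_i\beta)=0.\tag{2}
$$

The moments are combined through a matrix $A$ of the same shape as $G$. There are two choices.

*Fixed weights.* Let $u_t=\sin\{\pi(t-1)/T\}$. Set $w_{pt}=-u_pu_t$ if $t-p$ is odd, and $w_{pt}=0$ otherwise. The matrix $A$ stacks the blocks $w_{pt}I$, and $n=N$.

*Learned weights.* The matrix $A$ is the average of $G_i$ over a separate fold, as in split-sample instrumental variables (Angrist and Krueger, 1995), and $n=N_q$.

For a small constant $c_0$, set

$$
\omega=\sqrt{\frac{\log q}{n}},\qquad k=\Big\lfloor\frac{c_0n}{\log q}\Big\rfloor,\qquad \eta=\frac{c_0\sqrt{n\log q}}{N},
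$$

and let $\mathcal C_k=\{v:\|v\|_1\le\sqrt k\|v\|\}$. The constant $c_0$ and the constants $C_0,\mu_1$ below depend only on those in the assumptions.

**Algorithm 1 (Debiasing with an unrestricted loading).**

1. Form four folds of $N_0=\lfloor N/8\rfloor$ pairs. Construct $A$, using the first fold if the weights are learned. Put $H_i=A'G_i$ and $h_i=A'g_i$.
2. Let $\widehat\beta$ minimize $\|\widetilde\beta\|_1$ subject to the second-fold average of $h_i-H_i\widetilde\beta$ having sup norm at most $C_0\omega$.
3. Index the third fold by $i=1,\dots,N_0$ and set $R_0=0$. With $\sinh$ applied coordinatewise, compute
$$
v_i=\sinh(\eta R_{i-1}),\qquad
a_i=\begin{cases}v_i/(\mu_1\|v_i\|)&\text{if }0\ne v_i\in\mathcal C_k,\\0&\text{otherwise,}\end{cases}\qquad
R_i=R_{i-1}+e_D-H_i'a_i .
$$
Let $\widehat a$ be the average of the $a_i$.
4. Let $\widehat\delta$ be $e_D'\widehat\beta$ plus the fourth-fold average of $\widehat a'(h_i-H_i\widehat\beta)$, truncated to $[-\Lambda,\Lambda]$. If Step 2 is infeasible, set $\widehat\delta=0$.

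Step 2 is an instrumental-variable Dantzig selector (Candès and Tao, 2007; Gautier and Tsybakov, 2011). Step 3 is an approachability rule with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) use a different sequential construction to debias least squares under adaptive sampling. The whole algorithm consists of one linear program and one pass through the data, and it does not use $s$.

### 3.2 Estimators of the total and indirect effects

Write $x^D_{it}=e_D'x_{it}$. By Assumption 1,

$$
\mathrm E(x^D_{ip}y_{it})=\mathrm{TE}\cdot\mathrm E(x^D_{ip}x^D_{it}),\qquad p<t.\tag{3}
$$

Let $\widehat{\mathrm{TE}}$ be a least-squares solution of the sample versions of (3), truncated to $[-\Lambda-\Lambda^2,\Lambda+\Lambda^2]$. Set $\widehat{\mathrm{NDE}}=\widehat\delta$ and $\widehat{\mathrm{NIE}}=\widehat{\mathrm{TE}}-\widehat\delta$. As in Guo et al. (2021), taking the difference avoids any sparsity condition on $\gamma$.

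## 4 Minimax theory

**Theorem 1 (Upper bounds).** *Suppose that model (1) and Assumptions 1 and 2 hold, and consider either of the following cases.*

*(i) Assumption 4 holds with $\kappa<\kappa_T$, and fixed weights are used, so that $n=N$.*

*(ii) Assumption 3 holds, and learned weights are used, so that $n=N_q$.*

*Then, with probability at least $3/4$,*

$$
|\widehat{\mathrm{NDE}}-\mathrm{NDE}|+|\widehat{\mathrm{NIE}}-\mathrm{NIE}|\le Cr(n),\qquad |\widehat{\mathrm{TE}}-\mathrm{TE}|\le CN^{-1/2}.
$$

Case (i) needs no rank assumption, because limited persistence implies it.

**Theorem 2 (Lower bounds).** *Fix $T\ge3$, $\kappa\ge1$ and $0<\nu<1/2$. There are positive constants $\Lambda_0,\mu_0,q_0,c$ such that the following hold whenever $\Lambda\ge\Lambda_0$, $0<\mu\le\mu_0$, $q\ge q_0$ and $2\le s\le q^\nu$.*

*(i) $\mathcal R(\mathrm{NDE})$ and $\mathcal R(\mathrm{NIE})$ are at least $c\,r(N)$, and $\mathcal R(\mathrm{TE})\ge cN^{-1/2}$.*

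*(ii) If $T\ge4$ and $\kappa>\kappa_T$, then $\mathcal R(\mathrm{NDE})$ and $\mathcal R(\mathrm{NIE})$ are at least $c\,r(N_q)$.*

*The bounds hold already for Gaussian models that satisfy the sequential conditional independence assumption of Wu and Xiao (2026). Those for the natural effects hold even if $\gamma$ and the total effect are known.*

For $T\ge4$ and under the conditions of Theorem 2, the bounds match up to constants. The last two rows below describe sequences with $N\to\infty$ and fixed $s\ge2$.

| | $\kappa<\kappa_T$ | $\kappa>\kappa_T$ |
|---|---|---|
| Rate for TE | $N^{-1/2}$ | $N^{-1/2}$ |
| Rate for NDE and NIE | $r(N)$ | $r(N_q)$ |
| Root-$N$ rate for NDE and NIE if and only if | $\log q=O(\sqrt N)$ | $q=O(N)$ |
| Uniform consistency for NDE and NIE if and only if | $\log q=o(N)$ | $q\log q=o(N^2)$ |

With $\kappa=8$, a panel of five periods falls in the first regime and a panel of four periods in the second.

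The threshold is the smallest condition number at which $T$ observations of a scalar series can have uncorrelated increments. Above it, a mediator's own lagged changes may carry no information. Assumption 3 can still hold through a dense combination of the other mediators' lags, and having to learn that combination reduces the sample size to $N_q$. This is a worst-case statement, and a particular persistent process may be easier.

**Remark 1 (The loss is due to feedback).** Suppose that Assumptions 1–3 hold and that $\varepsilon^Y_{it}$ has mean zero given the entire treatment and mediator paths. Then (2) also holds for the single pair $p=t=2$. Lemma 2 below applies to this moment with $A=I$ and gives the rate $r(N)$ for every $\kappa$.

**Remark 2 (Separate first stages do not reveal the problem).** For $s\ge4$, Theorem 2(ii) remains true if every mediator is required to have $|\mathrm E(\Delta\varepsilon^M_{i2,j}\Delta\varepsilon^M_{i3,j})|\ge\mu$. Each mediator then has a strong own-lag instrument when examined alone. This is verified at the end of Appendix B.2.

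## 5 Conclusion

In the sparse linear panel model, a uniform rank condition does not determine how many mediators can be handled. For $T\ge4$, the answer depends on whether persistence lies below or above $\cot^2(\pi/2T)$. Below this value, the debiasing route suggested by Wu and Xiao (2026) succeeds without a low-complexity loading. Above it, root-$N$ estimation of the decomposition with $q/N\to\infty$ requires additional structure, although the total effect is unaffected.

We have not determined the rate at $\kappa=\kappa_T$, or above the threshold when $T=3$. Upper bounds with lagged dictionaries or estimated covariate functions also remain open. Finally, the construction for Theorem 2(ii) uses unit effects of large variance. Bounding them would make levels usable as instruments and could move the threshold.

## Appendix A. Auxiliary Results

For an integer $l\ge1$, define the norm $|u|_l=\max\{\|u\|,\|u\|_1/\sqrt l\}$.

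**Lemma 1 (Uniform deviations).** *Let $Q_1,\dots,Q_{N_0}$ be i.i.d. square matrices of order $q+1$ with average $\overline Q$. Suppose that $\|u'Q_iv\|_{\psi_1}\le\sigma$ for all $l$-sparse unit vectors $u,v$, and that $l\log q\le N_0$. With probability at least $0.99$, for all $u,v$,*

$$
|u'(\overline Q-\mathrm EQ_1)v|\le C\sigma\sqrt{l\log q/N_0}\;|u|_l|v|_l .
$$

**Lemma 2 (Debiasing).** *Suppose that Assumption 2 holds, that (2) holds for the pairs $(p,t)$ in use, and that $n\le N$. Let $A$ be a nonrandom matrix with*

$$
v'A'Gv\ge\mu_1\|v\|^2\ \ (v\in\mathcal C_k),\qquad \|Au\|\le C_1\sqrt{N/n}\,|u|_k\ \ (u\in\mathbb R^{q+1}).\tag{A.1}
$$

*Take $c_0$ small and $C_0$ large, depending on $\mu_1,C_1,T,\Lambda$. If $k\ge4(s+1)$, then $|\widehat\delta-\delta|\le Cr(n)$ with probability at least $0.9$.*

For the lower bounds, put $q_1=\lfloor q/16\rfloor$. For a covariance matrix $\Sigma$ of order $q_1$ and $b\in\mathbb R^{q_1}$, let

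$$
K(\Sigma,b)=\begin{pmatrix}\Sigma&\Sigma b\\ b'\Sigma&b'\Sigma b\end{pmatrix},
$$

where the last coordinate corresponds to the outcome.

**Lemma 3 (Two priors).** *Fix $\nu<1/2$, $\rho\in(0,1/6]$ and $C_2>0$. For all large $q$, all $2\le s\le q^\nu$ and all $n>0$, there are a number $\theta\ge c\,r(n)$ and priors $\Pi_\pm$ supported on pairs $(\Sigma,b)$ with*

$$
\|\Sigma-I\|\le\rho,\qquad\|b\|\le\rho,\qquad\|b\|_0\le s,\qquad b_1=\pm\theta,
$$

*that have the following property. Suppose one observes independent vectors $U_i\sim\mathcal N\{0,J+\phi_iK(\Sigma,b)\}$, where the $\phi_i$ are nonrandom, $\sum_i\phi_i^2\le C_2n$, and either*

*(a) $J=e_Ye_Y'$ and all $\phi_i=1$, or*

*(b) $J=I$ and all $|\phi_i|\le1/4$.*

*Then the two mixture distributions are within $1/10$ in total variation.*

**Lemma 4 (From increments to levels).** *Let $\kappa>\kappa_T$. There is $\rho_0=\rho_0(T,\kappa)>0$ with the following property. Let $(z_t,f_t)_{t=2}^T$ be centered and jointly Gaussian in $\mathbb R^q\times\mathbb R$. Suppose their joint covariance is within $\rho_0$ of the identity in operator norm, and $\mathrm E(f_tz_p)=0$ for $p<t$. Then there are centered, jointly Gaussian $(\varepsilon^M_t,\varepsilon^Y_t)_{t=1}^T$ with*

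$$
\Delta\varepsilon_t^M=z_t,\qquad\Delta\varepsilon^Y_t=f_t,\qquad \mathrm E(\varepsilon^Y_t\varepsilon^M_p)=0\quad(1\le p\le t).
$$

*The covariance of $(\varepsilon^M_t)_{t\le T}$ has condition number at most $\kappa$ and smallest eigenvalue at least $1/8$. The joint covariance has norm bounded in terms of $T$.*

## Appendix B. Proofs

We also write $\Delta$ for the $(T-1)\times T$ difference matrix. The matrix $\Delta\Delta'$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Its extreme eigenvalues are

$$
\ell_\pm=2\pm2\cos(\pi/T),\qquad \ell_+/\ell_-=\kappa_T .
$$

The vector $u=(u_t)_{t=2}^T$ of Section 3.1 is an eigenvector for $\ell_-$, and $\widetilde u=((-1)^tu_t)_{t=2}^T$ is an eigenvector for $\ell_+$. Both have squared norm $T/2$.

### B.1 Proof of Theorem 1

The vectors $(x_{it},y_{it})_{t}$ are i.i.d., centered and uniformly sub-Gaussian. The $x_{it}$ have the same joint second moments as $B\Delta\xi_{it}$, where

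$$
B=\begin{pmatrix}1&0\\ \gamma&I\end{pmatrix},\qquad\|B\|,\|B^{-1}\|\le1+\Lambda .
$$

If $k<4(s+1)$, then $r(n)\ge c$, and truncation gives the bound for $\widehat\delta$. Otherwise we verify (A.1). Taking $c_0\le1/16$ ensures that $k\log q\le N_0$.

**Step 1: Fixed weights.** For every $\zeta=(\zeta_2,\dots,\zeta_T)'$,

$$
4\sum_{p<t}w_{pt}\zeta_p\zeta_t=(\widetilde u'\zeta)^2-(u'\zeta)^2 .
$$

Apply this with $\zeta_t=v'x_{it}$, and let $S$ be the temporal covariance matrix of $(B'v)'\xi_{it}$. Then

$$
4v'A'Gv=\widetilde u'\Delta S\Delta'\widetilde u-u'\Delta S\Delta'u
\ge\frac T2\{\ell_+\lambda_{\min}(S)-\ell_-\lambda_{\max}(S)\}
\ge\frac{T\ell_-(\kappa_T-\kappa)}{2\Lambda(1+\Lambda)^2}\|v\|^2 .
$$

This holds for every $v$. Since $\|A\|\le C$, (A.1) follows with $n=N$. The pairing of $u$ with $\widetilde u$ is the device of Forsythe and Straus (1955) for optimal diagonal scaling.

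**Step 2: Learned weights.** Assumptions 2 and 3 give $c\|v\|\le\|Gv\|\le C\|v\|$. Apply Lemma 1 to $Q_i=G_i'G$ with $l=k$. With probability at least $0.99$,

$$
v'A'Gv\ge\|Gv\|^2-C\sqrt{c_0}\,\|v\|^2\qquad(v\in\mathcal C_k).
$$

This gives the first condition in (A.1) for small $c_0$.

Let $\mathbf X_t$ be the matrix whose rows are the $x_{it}'$ of the first fold. The blocks of $Au$ are $N_0^{-1}\mathbf X_p'\mathbf X_tu$. Lemma 1 for $Q_i=\sum_tx_{it}x_{it}'$ gives $\|\mathbf X_tu\|\le C\sqrt{N_0}\,|u|_k$ for all $t,u$. The operator-norm bound for independent sub-Gaussian rows gives $\max_p\|\mathbf X_p\|\le C(\sqrt{N_0}+\sqrt q)$ (Vershynin, 2018, Theorem 4.6.1). Each of these events has probability at least $0.99$, and on both,

$$
\|Au\|\le C\sqrt{1+q/N}\,|u|_k=C\sqrt{N/N_q}\,|u|_k .
$$

The constant does not depend on $c_0$. Lemma 2 therefore applies conditionally on the first fold.

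**Step 3: The other effects.** The vector $\{\mathrm E(x_{ip}^Dx^D_{it})\}_{p<t}$ has norm at least $c$. In case (i) this follows from Step 1 with $v=e_D$, and in case (ii) from Assumption 3. The finitely many sample moments in (3) have variances at most $C/N$. Chebyshev's inequality, with truncation for bounded $N$, gives $|\widehat{\mathrm{TE}}-\mathrm{TE}|\le CN^{-1/2}$ with probability at least $0.99$.

Since $N^{-1/2}\le r(n)$, the bound for the indirect effect follows. The failure probabilities sum to less than $1/4$. Q.E.D.

### B.2 Proof of Theorem 2

Suppose that an effect equals $\pm\theta$ under two priors on $\mathcal P$ whose mixtures are less than $1/2$ apart in total variation. Every estimator then errs by at least $\theta$ with probability above $1/4$ under one of them, so $\mathcal R\ge\theta$.

For the total effect, take zero fixed effects, independent standard normal innovations, $b=\gamma=0$ and $\delta=\pm c/\sqrt N$. The Kullback–Leibler divergence is $2c^2T$, which proves the bound.

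For the natural effects, draw $(\Sigma,b)$ from $\Pi_\pm$ and extend $b$ by zeros to $\mathbb R^q$. Set $\gamma=e_1$, $\delta=-b_1$ and all period effects to zero. Then

$$
\mathrm{TE}=0,\qquad\mathrm{NIE}=-\mathrm{NDE}=\pm\theta .
$$

The $\varepsilon^D_{it}$ are standard normal and independent of each other and of everything else.

**Step 1: Part (i).** Take zero unit effects. Let $\varepsilon^M_{it}\sim\mathcal N\{0,\operatorname{diag}(\Sigma,I)\}$ and $\varepsilon^Y_{it}\sim\mathcal N(0,1)$ be independent of each other and over time. Assumption 4 holds with $\kappa=1$. Assumption 3 holds for $\mu\le1/2$, because $\mathrm E(\Delta\xi_{i2}\Delta\xi_{i3}')=-\operatorname{Cov}(\xi_{i2})$.

The first $q_1$ coordinates of $M_{it}-\gamma D_{it}$, together with $Y_{it}$, give $NT$ independent draws from $\mathcal N(0,e_Ye_Y'+K)$. The remaining data are independent of these and have a known distribution. Lemma 3(a) with $n=N$ and $C_2=T$ proves (i).

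If $q<N$, then $N_q\ge N/2$, and (ii) follows from (i). From now on let $q\ge N$, and use Lemma 3 with $n=N_q$ and $C_2=400$.

**Step 2: Hidden instruments.** Given $(\Sigma,b)$, draw a $q\times q_1$ matrix $\Gamma$ with independent $\mathcal N(0,\Sigma/q)$ rows. This matrix is a parameter common to all units.

For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the event $\mathcal E$ that all singular values of $\Gamma$ lie in $[1/2,2]$ has probability tending to one as $q\to\infty$.

Let $\mathcal H=\{1,\dots,q_1\}$. For each unit, generate $(z_t,y_t)_{t=2}^T$ in $\mathbb R^q\times\mathbb R$ as follows, with all noise terms independent:

$$
\begin{aligned}
z_2&\sim\mathcal N(0,I_q),\\
z_{3,j}&=\rho z_{2,j}+\mathcal N(0,1-\rho^2)\qquad(j\notin\mathcal H),\\
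\begin{pmatrix}z_{4,\mathcal H}\\y_4\end{pmatrix}&=\rho\begin{pmatrix}\Gamma'z_2\\ b'\Gamma'z_2\end{pmatrix}+\mathcal N(0,I-\rho^2K).
\end{aligned}\tag{A.2}
$$

In the last line $b$ is viewed as a vector in $\mathbb R^{q_1}$. All coordinates not specified in (A.2) are independent standard normal.

Put $f_t=y_t-b'z_t$. Then $\mathrm E(f_tz_p)=0$ for $p<t$. For $t=4$, the terms in $z_2$ cancel from $f_4$. For other $t$, both $y_t$ and $z_{t,\mathcal H}$ are independent of the earlier variables.

**Step 3: Membership in the model.** On $\mathcal E$, the covariance of $(z_t,f_t)_t$ is within $C\rho$ of the identity. Fix $\rho$ so that $C\rho\le\rho_0$, and obtain $\varepsilon^M,\varepsilon^Y$ from Lemma 4. Assumption 2 then holds for large $\Lambda_0$.

Each linear combination of the mediator innovations has temporal condition number at most $\kappa$. Adding a multiple of the independent white noise $\varepsilon^D$ cannot increase it, so Assumption 4 holds.

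The pairs $(p,t)=(2,3)$ and $(2,4)$ contribute

$$
v_D^2+\rho^2\|v_{\mathcal H^c}\|^2+\rho^2\|\Gamma v_{\mathcal H}\|^2\ge\rho^2\|v\|^2/4
$$

to the first sum in Assumption 3, where $\mathcal H^c$ denotes the remaining mediators. The second sum is at least one. Thus Assumption 3 holds with $\mu_0=\rho/2$.

Take the unit effects independent of the innovations, and choose them so that the reduced-form intercept of $(D,M,Y)$ is $\mathcal N(0,VI)$. By joint normality, $(\varepsilon^Y_{it},\dots,\varepsilon^Y_{iT})$ is independent of $(\xi_{i1},\dots,\xi_{it},\alpha_i)$. Also, the mediator innovations are independent of the treatment path and the unit effects. These facts give Assumption 1 and sequential conditional independence. Both facts hold in Step 1 as well.

**Step 4: Reduction to Lemma 3.** The data are equivalent to their first differences and first-period levels. Given the innovations, these levels are a shift of an $\mathcal N(0,VI)$ vector. Replacing them by independent $\mathcal N(0,VI)$ vectors changes the law by at most $C\sqrt{Nq/V}$ in total variation. Choose $V$ so that this is below $0.01$.

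The differences are equivalent to $(\Delta D_{it},z_{it},y_{it})$, because $\Delta M_{it}=\gamma\Delta D_{it}+z_{it}$ and $\Delta Y_{it}=y_{it}$. We use the priors conditioned on $\mathcal E$. For large $q$, dropping this conditioning changes each mixture law of the differences by less than $0.01$, so we analyze the unconditioned mixtures.

Let $Z$ be the $N\times q$ matrix with rows $z_{i2}'$. Its law is the same under both priors. Given $Z$, the differenced data other than the last line of (A.2) are independent of that line and have a known law. Integrating out $\Gamma$, the $N$ vectors in that line are jointly centered Gaussian with covariance

$$
\rho^2\frac{ZZ'}q\otimes K+I_N\otimes(I-\rho^2K)=I+\rho^2\Big(\frac{ZZ'}q-I_N\Big)\otimes K .
$$

Rotating by the eigenvectors of $ZZ'$ gives independent vectors $\mathcal N(0,I+\phi_iK)$, where the $\phi_i$ are the eigenvalues of $\rho^2(ZZ'/q-I_N)$. Direct calculation gives

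$$
\mathrm E\sum_i\phi_i^2=\rho^4\frac{N(N+1)}q\le4N_q .
$$

Moreover, $\|Z\|\le3\sqrt q$ with probability tending to one, and then $|\phi_i|\le8\rho^2\le1/4$. The conditions of Lemma 3(b) therefore hold for $Z$ outside an event of probability $0.02$.

The total variation distance between the two original mixtures is at most $0.1+0.02+0.04<1/2$. This proves (ii).

For Remark 2, use the construction with sparsity $\lfloor s/2\rfloor$. Pair each coordinate in $\mathcal H$ with a distinct coordinate in $\mathcal H^c$, and rotate each pair by $45$ degrees, transforming $b$ and $\gamma$ accordingly. The effects and the other assumptions are unchanged, and sparsity at most doubles. Every mediator now has own covariance $\rho$ or $\rho/2$ between its increments at dates 2 and 3. Q.E.D.

### B.3 Proof of Lemma 1

Sort the coordinates of $u$ by absolute value and divide them into blocks of size $l$. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt l\le2|u|_l$. By bilinearity, it suffices to consider $l$-sparse unit vectors.

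Choose a $1/4$-net of the unit sphere on each support, with at most $\{9(q+1)\}^l$ points in total. The supremum of the bilinear form over sparse unit vectors is at most twice its maximum over pairs of net points. Bernstein's inequality and a union bound complete the proof, since $l\log q\le N_0$. Q.E.D.

### B.4 Proof of Lemma 2

Put $\sigma=\sqrt{N/n}\ge1$, $H=A'G$ and $\psi_i=h_i-H_i\beta$, so that $\mathrm E\psi_i=0$. Products of sub-Gaussian variables are sub-exponential, and (A.1) gives

$$
\|u'H_iv\|_{\psi_1}\le C\sigma|u|_k\|v\|,\qquad\|u'\psi_i\|_{\psi_1}\le C\sigma|u|_k .\tag{A.3}
$$

For small $c_0$ we have $\log q\le k\log q\le N_0$. Each of the five probabilistic bounds below holds with probability at least $0.99$ for suitable constants.

**Step 1: The pilot estimator.** By (A.3), Bernstein's inequality and a union bound, $\beta$ is feasible in Step 2 of the algorithm. Let $\beta^\circ=\widehat\beta-\beta$, and let $\overline H$ be the second-fold average of $H_i$. Minimality and feasibility give

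$$
\|\beta^\circ\|_1\le2\sqrt{s+1}\,\|\beta^\circ\|,\qquad\|\overline H\beta^\circ\|_\infty\le2C_0\omega .
$$

In particular, $\beta^\circ\in\mathcal C_k$. Lemma 1 with $l=k$ shows that $|v'(\overline H-H)v|\le C\sqrt{c_0}\|v\|^2$ on $\mathcal C_k$. For small $c_0$,

$$
\tfrac12\mu_1\|\beta^\circ\|^2\le\beta^{\circ\prime}\overline H\beta^\circ\le2C_0\omega\|\beta^\circ\|_1 .
$$

Hence $\|\beta^\circ\|\le C\sqrt s\,\omega\le C$ and $\|\beta^\circ\|_1\le Cs\omega$.

**Step 2: The loading.** Let $\Phi_i=\sum_j\cosh(\eta R_{ij})$. The vector $a_i$ is determined by the past, and $|a_i|_k\le1/\mu_1$. By (A.3), each coordinate of $R_i-R_{i-1}$ has conditional $\psi_1$ norm at most $C\sigma$. We have $\eta\sigma\le c_0$ and

$$
\cosh(x+y)\le\cosh x+y\sinh x+\tfrac12y^2e^{|y|}\cosh x .
$$

It follows that

$$
\mathrm E(\Phi_i\mid\text{past})\le(1+C\eta^2\sigma^2)\Phi_{i-1}+\eta\,v_i'(e_D-H'a_i).
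$$

If $v_i\in\mathcal C_k$, then (A.1) gives $a_i'Hv_i\ge\|v_i\|\ge v_i'e_D$, so the last term is nonpositive. If $v_i\notin\mathcal C_k$, then $a_i=0$ and

$$
v_i'e_D\le\|v_i\|\le\|v_i\|_1/\sqrt k\le\Phi_{i-1}/\sqrt k .
$$

Thus $\mathrm E\Phi_{N_0}\le(q+1)\exp\{N_0(C\eta^2\sigma^2+\eta/\sqrt k)\}$. Since $\exp(\eta\|R_{N_0}\|_\infty)\le2\Phi_{N_0}$, Markov's inequality gives

$$
\frac{\|R_{N_0}\|_\infty}{N_0}\le C\Big(\frac{\log q}{\eta N_0}+\eta\sigma^2+\frac1{\sqrt k}\Big)\le C\omega .
$$

Next,

$$
e_D-H'\widehat a=\frac{R_{N_0}}{N_0}+\frac1{N_0}\sum_i(H_i-H)'a_i .
$$

Each coordinate of the sum is a martingale whose increments have conditional $\psi_1$ norm at most $C\sigma$. Its moment generating function at $\pm\eta$ is at most $\exp(CN_0\eta^2\sigma^2)$. A union bound now yields

$$
\|e_D-H'\widehat a\|_\infty\le C\omega .
$$

By convexity, $|\widehat a|_k\le1/\mu_1$.

**Step 3: The correction.** With bars now denoting fourth-fold averages, the untruncated estimator satisfies

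$$
\widehat\delta-\delta=(e_D-H'\widehat a)'\beta^\circ+\widehat a'\{\overline\psi-(\overline H-H)\beta^\circ\}.
$$

The first term is at most $Cs\omega^2=Cs\log q/n$ in absolute value. Given the earlier folds, the second has mean zero and variance at most $C\sigma^2/N_0\le C/n$, by (A.3). Chebyshev's inequality and truncation complete the proof. Q.E.D.

### B.5 Proof of Lemma 3

We give one construction for each term of $r(n)$ and use the one with the larger $\theta$. The second adapts the sparse covariance perturbation of Ren et al. (2015) and Cai and Guo (2017). Let $c_1>0$ be small.

**Step 1: The priors.** In the first construction, $\Sigma=I$ and $b=\pm\theta e_1$, with $\theta=c_1\min(1,n^{-1/2})$. Then

$$
K=K_0+\pi v_\pm'+v_\pm\pi',\tag{A.4}
$$

where $K_0=\operatorname{diag}(I,\theta^2)$, $\pi=\theta e_1$ and $v_\pm=\pm e_Y$.

In the second construction, let $S$ be uniform among the subsets of $\{2,\dots,q_1\}$ of size $s-1$. Put

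$$
a^2=c_1\min(\log q/n,\,1/s),\qquad\pi=a\mathbf 1_S,\qquad\theta=\|\pi\|^2=(s-1)a^2,
$$

and take

$$
\Sigma=I+e_1\pi'+\pi e_1',\qquad b=\pm(\theta e_1-\pi).
$$

Then $\Sigma b=\mp(1-\theta)\pi$ and $b'\Sigma b=\theta(1-\theta)$. Thus (A.4) holds with $K_0=\operatorname{diag}\{I,\theta(1-\theta)\}$ and $v_\pm=e_1\mp(1-\theta)e_Y$.

For small $c_1$, both constructions meet the support conditions of the lemma. The larger of the two values of $\theta$ is at least $c\,r(n)$.

**Step 2: The distance.** In each construction, $K_0$ depends neither on $S$ nor on the sign. Let $P_0$ be the law of independent $U_i\sim\mathcal N(0,\Omega_i)$, where $\Omega_i=J+\phi_iK_0$. In both (a) and (b), $\Omega_i$ is diagonal with entries in $[1/2,2]$.

For symmetric $E_1,E_2$ of norm below one, Gaussian integration shows that the likelihood ratios of $\mathcal N(0,I+E_1)$ and $\mathcal N(0,I+E_2)$ to $\mathcal N(0,I)$ have inner product $\det(I-E_1E_2)^{-1/2}$.

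Fix the sign and take two independent draws $\pi_1,\pi_2$. Their supports are disjoint from that of $v_\pm$. After whitening by $\Omega_i$, the inner product for observation $i$ is therefore

$$
\big\{1-\phi_i^2\,(v_\pm'\Omega_i^{-1}v_\pm)(\pi_1'\Omega_i^{-1}\pi_2)\big\}^{-1}\le\exp(16\phi_i^2\,\pi_1'\pi_2)
$$

for small $c_1$. The mixtures $P_\pm$ consequently satisfy

$$
1+\chi^2(P_\pm,P_0)\le\mathrm E\exp(16C_2n\,\pi_1'\pi_2).
$$

In the first construction, the right side is at most $\exp(16C_2c_1^2)$.

In the second, $\pi_1'\pi_2=a^2|S_1\cap S_2|$. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding, 1963, Theorem 4). The right side is therefore at most

$$
\exp\Big(\frac{s^2q^{16C_2c_1}}{q_1-1}\Big),
$$

which tends to one as $q\to\infty$ if $16C_2c_1<1-2\nu$.

For small $c_1$ and large $q$, both divergences are at most $1/100$. Each of $P_\pm$ is then within $1/20$ of $P_0$ in total variation. Q.E.D.

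### B.6 Proof of Lemma 4

Stack the increments over time and regress $z$ on $f$. This gives $z=z^\circ+Ff$, where $z^\circ$ is independent of $f$, $\|F\|\le C\rho_0$ and $\|\operatorname{Cov}(z^\circ)-I\|\le C\rho_0$.

Let $\Delta^+=\Delta'(\Delta\Delta')^{-1}$. Let $L$ be the $T\times(T-1)$ cumulative-sum matrix, whose first row is zero and which satisfies $\Delta L=I$. Take $\zeta\sim\mathcal N(0,I_q)$ and $\zeta^Y\sim\mathcal N(0,1)$, independent of each other and of $(z,f)$. Define

$$
\varepsilon^M=(\Delta^+\otimes I)z^\circ+T^{-1/2}\mathbf 1\otimes\zeta+(L\otimes I)Ff,\qquad
\varepsilon^Y_t=\zeta^Y-\sum_{l>t}f_l .
$$

These sequences have first differences $z$ and $f$. The initial value $\varepsilon_1^M$ is independent of $f$, and $\varepsilon_p^M=\varepsilon^M_1+\sum_{j=2}^pz_j$. For $p\le t$, every $f_l$ in $\varepsilon^Y_t$ has $l>p$. Hence $\mathrm E(\varepsilon^Y_t\varepsilon^M_p)=0$.

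The covariance of $\varepsilon^M$ is within $C\rho_0$ of

$$
(\Delta^+\Delta^{+\prime}+\mathbf 1\mathbf 1'/T)\otimes I_q,
$$

where $C$ depends only on $T$. The eigenvalues of this matrix are $1$ and the reciprocals of those of $\Delta\Delta'$. Since $\ell_-\le1\le\ell_+\le4$, its smallest eigenvalue is at least $1/4$ and its condition number is exactly $\kappa_T$. As $\kappa>\kappa_T$, a sufficiently small $\rho_0$ gives the stated bounds. The bound on the joint covariance follows from the definitions. Q.E.D.
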